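# Near-Optimal Multiclass U-Calibration Error Beyond Proper Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A forecaster over $K$ classes can guarantee expected regret $O(\sqrt{KT})$ after $T$ rounds for every bounded proper loss at once. Luo, Senapati and Sharan (2024) proved this rate optimal and asked what happens without properness. Call a loss *$\epsilon$-proper* if truthful reporting is always within $\epsilon$ of optimal. We show that the minimax pseudo U-calibration error for bounded $\epsilon$-proper losses is
$$\widetilde\Theta\big(\min\{T,\ \sqrt{KT}+K\epsilon T\}\big).$$
Thus every forecaster amplifies a violation of properness by nearly the number of classes. A violation of order $(\log T)/K$ already forces regret $\Omega(T/\log T)$, even for Lipschitz losses. The matching upper bound uses a new polynomial-time algorithm, since the standard optimal algorithms suffer linear regret at $K=3$ and $\epsilon=O(1/\sqrt T)$. We also bound the error for arbitrary families of bounded losses.

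## 1 Introduction

In each of $T$ rounds, a forecaster announces a distribution $p_t$ over $K$ classes and then sees an outcome $y_t$. Different users evaluate the forecasts with different losses, and each wants low regret against the best fixed forecast. Kleinberg et al. (2023) named this goal *U-calibration*. For bounded proper losses, Luo et al. (2024) showed that the best uniform bound on expected regret is $\Theta(\sqrt{KT})$. They also obtained $O(G\log T)$ for $G$-Lipschitz proper losses.

A proper loss describes a user who responds to the forecast exactly optimally. Many users are only nearly optimal: they stop a solver early, ignore small advantages, or discard unlikely classes. Their losses are slightly improper, and Luo et al. list the extension to improper losses as a future direction.

Two existing arguments apply to a user who is $\epsilon$-suboptimal. The perturbed-leader analysis pays about $\epsilon t$ in round $t$, for a total of $\epsilon T^2$. Calibration gives regret $\epsilon T+2\mathsf{Cal}$, where $\mathsf{Cal}$ is the $\ell_1$ calibration error, but this error can be nearly linear in $T$ when $K$ is large. One might hope for $\sqrt{KT}+\epsilon T$. We therefore ask: *how much improperness can U-calibration tolerate?*

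### 1.1 Contributions and Technical Overview

We answer this question up to logarithmic factors.

- In Section 3.1, we give an algorithm with error $\widetilde O(\sqrt{KT}+K\epsilon T)$. It uses only $\widetilde O(K)$ epochs and pays $\widetilde O(\epsilon T)$ for improperness in each. Within an epoch, it overreacts to recent outcomes on a random time scale.
- In Section 3.2, we rule out the hoped-for bound. Every forecaster suffers $\Omega(\min\{T/\log T,\ K\epsilon T/\log^2T\})$. The $\sqrt{KT}$ rate therefore extends to $\epsilon\approx1/\sqrt{KT}$ and no further.
- In Section 3.3, we treat arbitrary families of bounded losses through one parameter, which measures how much the losses disagree about the best prediction.

Section 4 extends the logarithmic bound for Lipschitz losses and shows that existing algorithms fail on nearly proper losses.

### 1.2 Related Work

Frongillo et al. (2026a), Dewasurendra (2026) and Frongillo et al. (2026b) give forecasters that adapt to the difficulty of the loss. All three assume exact properness. Perturbed leaders with inexact optimization are analyzed by Ben-Tal et al. (2015), who charge the optimization error in every round. The reductions of Kakade et al. (2009) and Garber (2017) inspect the answers of an approximation oracle, whereas our forecaster never sees the users' decisions.

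Our lower bound builds on lower bounds for high-dimensional calibration. Randomly labeled trees come from Peng (2025). Using a fresh test for each round, and comparing two rounds that share a forecast, comes from Zou (2026) and Tang (2026); we follow the account in Tang's Section 1.2. A calibration lower bound does not itself give a regret lower bound. Our addition is to turn the tests into a Lipschitz, nearly proper loss with benchmark zero.

The upper bound uses several familiar tools: perturbation as smoothing (Abernethy et al., 2014), counting epochs by a determinant (Abbasi-Yadkori et al., 2011), mixing over time scales (Dagan et al., 2024; Peng and Rubinstein, 2024), and partition refinement as in Young (1936).

## 2 Preliminaries

**Notation:** Let $\Delta_K$ be the probability simplex and $\mathcal E=\{e_1,\dots,e_K\}$ its vertices. We assume $2\le K\le T$. A tilde hides powers of $\log T$, and all other hidden constants are absolute.

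**Approximately Proper Losses:** A loss is a Borel function $\ell:\Delta_K\times\mathcal E\to[-1,1]$. Write $\ell(p,q)=\sum_iq_i\ell(p,e_i)$. We call $\ell$ *$\epsilon$-proper* if
$$\ell(p,p)\le\ell(p',p)+\epsilon\qquad\text{for all }p,p'\in\Delta_K,$$
and denote the class of such losses by $\mathcal L_\epsilon$. Two examples are:

- the loss of an agent whose action is always within $\epsilon$ of optimal under the forecast;
- the miscoverage indicator of any prediction set that has forecast probability at least $1-\epsilon$.

A loss is $G$-Lipschitz if $|\ell(p,y)-\ell(p',y)|\le G\|p-p'\|_2$ for all $p,p',y$.

**Problem Setting:** The forecast $p_t\in\Delta_K$ and the outcome $y_t\in\mathcal E$ are chosen simultaneously. Let
$$\mathrm{Reg}_\ell=\sum_{t=1}^T\ell(p_t,y_t)-\inf_{p\in\Delta_K}\sum_{t=1}^T\ell(p,y_t).$$
The *pseudo U-calibration error* of a family $\mathcal F$ is $\mathsf{PUCal}_{\mathcal F}=\sup_{\ell\in\mathcal F}\mathbb E[\mathrm{Reg}_\ell]$. We write $\mathrm{Val}(\mathcal F)$ for its minimax value over algorithms and outcome sequences. For $T\ge12K$, Luo et al. (2024, Theorem 2) proved
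$$\mathrm{Val}(\mathcal L_0)=\Omega(\sqrt{KT}).\tag{1}$$

**Adversaries:** Our lower bounds use fixed outcome sequences. Our upper bounds allow outcomes to depend on earlier forecasts.

## 3 U-Calibration Error for Approximately Proper Losses

### 3.1 Algorithm

Set
$$L=20\lceil\log_2T\rceil,\qquad\lambda=120,\qquad\rho=L^{-1/2},\qquad r=\frac{\rho}{6\lambda},\qquad b=\frac{\sqrt L}{r}=720L.$$
The algorithm runs in epochs. For each level $k\in\{0,\dots,L-1\}$, let $\mathcal P_k$ partition the current epoch into consecutive blocks of $2^k$ rounds, the last possibly shorter. Let $Y_I$ be the sum of the outcomes observed in block $I$, let $Y$ be the sum over the epoch, and put
$$Q=\frac1L\sum_{k=0}^{L-1}\sum_{I\in\mathcal P_k}Y_IY_I^\top.$$

> **Algorithm 1** (parameter $\mu\ge1$). Set $x=b\mathbf 1$ and $\Sigma=r^{-2}\mathrm{Id}$, and start an epoch. In round $t$:
>
> 1. Independently draw a uniform level $k$, a vector $Z\sim N(x,\Sigma)$, and a vector $m$ of $K$ independent exponentials of mean $\mu$.
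> 2. Let $v_{k,t}$ be $\lambda$ times the sum of the earlier outcomes in the level-$k$ block containing $t$.
> 3. Put $z=Z+m+v_{k,t}$. Predict $z/\|z\|_1$ if all coordinates of $z$ are positive, and predict uniformly otherwise.
> 4. Observe $y_t$ and update $Y,Q$. If $\operatorname{tr}(\Sigma^{-1}Q)\ge r^2$, set $x\leftarrow x+Y$ and $\Sigma\leftarrow\Sigma+Q/L$, and start a new epoch.

The algorithm does not need to know $\epsilon$.

**Theorem 1.** *With $\mu=\sqrt{T/K}$, Algorithm 1 ensures, for every $\epsilon\ge0$,*
$$\mathsf{PUCal}_{\mathcal L_\epsilon}=O\big(\sqrt{KT}+K(1+\epsilon T)\log^5T\big).$$

The proof is in Appendix B. After smoothing, the user's payoff vector is the gradient of a convex potential plus an error field. The errors can accumulate as the forecasts move around loops. We bound their sum over an epoch by $\widetilde O(1+\epsilon T)$ plus a multiple of the potential's curvature along the block sums $Y_I$. Enlarging $\Sigma$ costs another multiple of the same curvature. Overreacting by the factor $\lambda$ earns enough to pay for both.

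### 3.2 Lower Bound

We next show that the factor $K$ multiplying $\epsilon T$ is necessary.

**Theorem 2.** *Let $K\ge8$ and $\epsilon\ge0$, and let $w\ge2$, $d\ge1$ be integers with $w^d\ge T$. For every algorithm, there are a fixed outcome sequence and a $2K^{3/2}$-Lipschitz, $\epsilon$-proper loss with values in $[0,1]$ such that*
$$\mathbb E[\mathrm{Reg}_\ell]\ge\frac{T}{8d}\min\Big\{1,\frac{K\epsilon}{5dw}\Big\}.$$

The proof is in Appendix C. We place the rounds at the leaves of a randomly labeled tree, and each outcome is the label of a random ancestor. Every round has at most $dw$ unrevealed nodes whose subtrees cover that round and all later ones. Their labels receive expected forecast probability at most $dw/K$, yet they produce an expected fraction at least $1/d$ of the remaining outcomes. A user can therefore bet against these labels with a stake of order $K\epsilon/(dw)$ while appearing to lose only $\epsilon$.

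**Corollary 1.** *For $T\ge12K$ and $\epsilon\in[0,1]$,*
$$\mathrm{Val}(\mathcal L_\epsilon)=\widetilde\Theta\big(\min\{T,\sqrt{KT}+K\epsilon T\}\big).$$

*Proof.* Theorem 1 and $\mathrm{Reg}_\ell\le2T$ give the upper bound. For $K\ge8$, combine (1) with Theorem 2 at $w=2$, $d=\lceil\log_2T\rceil$. For $K<8$, fix any sequence and a point $p_0$ that the algorithm predicts with probability zero. The loss $\epsilon\mathbf 1[p\ne p_0]$ has regret $\epsilon T$, which together with (1) suffices. ∎

These bounds reveal a transition near $\epsilon=1/K$. Fix a target average regret $\gamma<1/16$ and let $K$ grow.

- If $\epsilon\le1/(K\log^6K)$, Theorem 1 reaches the target in $O(K\log^6K)$ rounds.
- If $\epsilon=K^{-1+c}$ for a fixed $c\in(0,1)$, then $K^{\Omega(c/\gamma)}$ rounds are necessary. To see this, take $d=\lceil1/(8\gamma)\rceil-1$ and $w=\lfloor K^c/(5d)\rfloor$ in Theorem 2.

### 3.3 From Approximately Proper to Arbitrary Losses

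For any family $\mathcal F$ of losses, define its *disagreement*
$$\delta(\mathcal F)=\sup_{q\in\Delta_K}\ \inf_\nu\ \sup_{\ell\in\mathcal F}\Big[\mathbb E_{p\sim\nu}\ell(p,q)-\inf_p\ell(p,q)\Big],$$
where $\nu$ ranges over distributions on forecasts.

**Theorem 3.** *Every family $\mathcal F$ satisfies*
$$\delta(\mathcal F)T\le\mathrm{Val}(\mathcal F)\le O\big(\sqrt{KT}+K(1+\delta(\mathcal F)T)\log^5T\big).$$

*Proof.* Draw the outcomes independently from $q$, and let $\nu$ be the law of the forecast in a uniformly random round. For each $\ell$, the expected regret is at least $T$ times the bracket above. This gives the lower bound.

For the upper bound, take a finite $1/T$-net of $\Delta_K$ in $\ell_1$. At each net point $q$, choose $\nu_q$ within $1/T$ of the infimum. Extend this choice to $\Delta_K$ by using a nearest net point. Put $\tilde\ell(q,y)=\mathbb E_{p\sim\nu_q}\ell(p,y)$ and $\epsilon=\delta(\mathcal F)+3/T$. Then
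$$\tilde\ell(q,q)\le\inf_p\ell(p,q)+\epsilon\qquad\text{for all }q\in\Delta_K,\ \ell\in\mathcal F.$$
Hence $\tilde\ell$ is $\epsilon$-proper. Taking $q$ to be the empirical mean shows that its benchmark exceeds that of $\ell$ by at most $\epsilon T$. Now run Algorithm 1 and replace each forecast $q$ by a draw from $\nu_q$. ∎

Since $\delta(\mathcal L_\epsilon)\le\epsilon$, Theorem 2 shows that the factor $K$ here is also optimal up to logarithms.

## 4 Lipschitz Losses and Existing Algorithms

### 4.1 Approximately Proper Lipschitz Losses

**Theorem 4.** *With $\mu=1$, Algorithm 1 has expected regret $O(G\log T+K(1+\epsilon T)\log^5T)$ for every $G$-Lipschitz, $\epsilon$-proper loss.*

The proof is in Appendix B. Lipschitzness thus removes the $\sqrt{KT}$ term. By Theorem 2, it cannot remove the $K\epsilon T$ term once $G\ge2K^{3/2}$.

### 4.2 Standard Perturbed Leaders Cannot Handle Nearly Proper Losses

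Let $n_t=\sum_{s\le t}y_s$. For an integer $\sigma\ge1$, call an algorithm a *$\sigma$-leader* if, for every sequence and round:

- $\mathbb E\|(t-1)p_t-n_{t-1}\|_\infty\le\sigma$;
- $\Pr(p_{t,i}>p_{t,j})\le1/2$ whenever $n_{t-1,i}=n_{t-1,j}$.

For $K=3$, the perturbed leaders of Kleinberg et al. (2023) and Luo et al. (2024) are $O(\sqrt T)$-leaders, because their noise is exchangeable and has expected size $O(\sqrt T)$. So are the Dirichlet forecasters of Dewasurendra (2026) and Frongillo et al. (2026b). These treat classes symmetrically, and their coordinates have bias and variance $O(1/t)$.

**Theorem 5.** *For $K=3$, there are an $O(\sigma/T)$-proper loss and a fixed sequence on which every $\sigma$-leader has expected regret at least $T/24-256\sigma$.*

*Proof.* Put $B=256\sigma$ and $\epsilon=5000B/T$, and define
$$\ell(p,y)=(y_2-y_1)\,\mathbf 1[\,p_1>p_2>p_3\ \text{ or }\ p_1-p_2>\epsilon\,].$$
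When the indicator is one, $p_1>p_2$ and truthful reporting is optimal. Otherwise, misreporting gains at most $\epsilon$. So $\ell$ is $\epsilon$-proper. The uniform forecast has zero loss, so the benchmark is at most zero.

Let the outcomes cycle through $B$ copies of $e_1$, then of $e_2$, then of $e_3$. Write $D_t=\|(t-1)p_t-n_{t-1}\|_\infty$ and $\beta_t=\Pr(p_{t,1}-p_{t,2}>\epsilon)$.

- In the first phase, classes 2 and 3 have equal counts. Each round has expected loss at least $-1/2-\beta_t$.
- In the second phase, losses are nonnegative. In at least $7B/8$ of its rounds, the counts satisfy $n_1-n_2\ge B/16$ and $n_2-n_3\ge B/16$. The loss is then one unless $D_t\ge B/32$, which has probability at most $1/8$. The phase contributes at least $3B/4$.
- In the third phase, the loss is zero.

Since $(t-1)(p_{t,1}-p_{t,2})\le B+2D_t$, Markov's inequality gives $\beta_t\le2B/(\epsilon(t-1))$ for $t>1$. Splitting at $t-1=T/48$ yields $\sum_t\beta_t\le T/24+1$. Allowing for an incomplete cycle, the regret is at least
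$$\frac B4\Big\lfloor\frac T{3B}\Big\rfloor-\frac B2-\frac T{24}-1\ge\frac T{24}-B.\qquad∎$$

These four algorithms therefore have linear regret at $\epsilon=O(1/\sqrt T)$, where Algorithm 1 has regret $\widetilde O(\sqrt T)$.

## 5 Conclusion and Future Directions

A violation of properness of size $\epsilon$ costs $K\epsilon$ per round, up to logarithmic factors and the trivial cap. Our bounds on the coefficient of $\epsilon T$ are $K/\log^2T$ and $K\log^5T$, and closing this gap remains open. Our lower bound also applies to the stronger measure $\mathbb E[\sup_\ell\mathrm{Reg}_\ell]$, but our upper bounds control only $\sup_\ell\mathbb E[\mathrm{Reg}_\ell]$. The optimal rate for the stronger measure over $\mathcal L_\epsilon$ is a second open question.

## A Gaussian Comparison Inequalities

Write $\|u\|_*=(u^\top\Sigma^{-1}u)^{1/2}$ and $\|X\|_{(p)}=(\mathbb E|X|^p)^{1/p}$. A standard normal variable satisfies $\|X\|_{(p)}\le\sqrt p$.

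**Lemma A.1.** *Let $Z\sim N(x,\Sigma)$, let $F$ be measurable with $|F|\le B$, and put $\bar F=\mathbb E|F(Z)|+2^{-L}B$. If $\|v\|_*,\|v'\|_*\le\rho$, then*
$$\mathbb E|F(Z+v)|\le4\bar F,\qquad|\mathbb EF(Z+v)-\mathbb EF(Z+v')|\le10\sqrt L\,\|v-v'\|_*\bar F.$$

*Proof.* For any random variable $X$, Hölder's inequality gives
$$\mathbb E|F(Z)X|\le\|X\|_{(L)}B^{1/L}(\mathbb E|F(Z)|)^{1-1/L}\le2\|X\|_{(L)}\bar F.$$
A shift by $v$ has likelihood ratio $\Lambda_v=\exp(v^\top\Sigma^{-1}(Z-x)-\|v\|_*^2/2)$, and $\|\Lambda_v\|_{(p)}=\exp((p-1)\|v\|_*^2/2)$. Thus $\|\Lambda_v\|_{(L)}\le2$, which proves the first claim.

The derivative of $\Lambda_v$ in direction $u$ is $\Lambda_v\,u^\top\Sigma^{-1}(Z-x-v)$. By Hölder's inequality, its $(L)$-norm is at most $e(\sqrt{2L}+\rho)\|u\|_*\le5\sqrt L\|u\|_*$. Integrating along the segment from $v'$ to $v$ proves the second claim. ∎

## B Proofs of Theorems 1 and 4

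The conditional law of $p_t$ depends only on earlier outcomes, and its randomness is fresh. A bound for every fixed sequence therefore also holds against adaptive adversaries.

Fix a sequence, a loss $\ell\in\mathcal L_\epsilon$, and $1\le\mu\le\sqrt{T/K}$. We may assume that $T$ exceeds an absolute constant and that $KL\le T$, since otherwise both theorems follow from $\mathrm{Reg}_\ell\le2T$. Put
$$M=3(T+Kb)+2\mu(K+L)=O(T),\qquad\alpha=1+\epsilon M.$$
Since $2^{-L}\le T^{-20}$, we have $2^{-L}\cdot2M^2\le1/2$.

### B.1 The Epochs

**Lemma B.1.** *There are $O(KL^3)$ epochs. In each of them:*

1. *$\Sigma_{ii}\le x_i^2/L$, and $\|u\|_1\le\|x\|_1\|u\|_*\le M\|u\|_*$ for all $u$.*
2. *$Q\succeq YY^\top/2$, and*
$$\sum_k\sum_{I\in\mathcal P_k}\|Y_I\|_*^2=L\operatorname{tr}(\Sigma^{-1}Q)\le4Lr^2=\frac1{9\lambda^2}.\tag{2}$$
3. *$\|Y\|_*\le3r$, and the outcome sum over any interval of the epoch has norm at most $6r=\rho/\lambda$.*

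*Proof.* Initially $\Sigma_{ii}=x_i^2/L$. At each level, the block sums are nonnegative and add up to $Y$. Hence $Q_{ii}\le Y_i^2$, and the update preserves $\Sigma_{ii}\le x_i^2/L$. Part 1 follows from $|u_i|\le\sqrt{\Sigma_{ii}}\|u\|_*$.

More than half of the levels have a single block, so $Q\succeq YY^\top/2$. Since $\Sigma\succeq r^{-2}\mathrm{Id}$, we have $\|y_t\|_*\le r$. Each outcome changes one block per level, so by the triangle inequality it increases $\sqrt{\operatorname{tr}(\Sigma^{-1}Q)}$ by at most $r$. The stopping rule keeps this quantity at most $2r$ throughout the epoch, which proves part 2. It also bounds every prefix sum by $\sqrt8\,r\le3r$. An interval sum is a difference of two prefix sums, which proves part 3.

Each completed epoch multiplies $\det\Sigma$ by at least $1+r^2/L$. By part 1 and Hadamard's inequality, the total growth factor is at most $(1+T/b)^{2K}$. Since $r^2/L=\Theta(L^{-2})$, there are $O(KL^3)$ epochs. ∎

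Let $\mathcal D=\{z\in(0,\infty)^K:\|z\|_1\le M\}$. Call a draw of $(Z,m)$ *good* if $|Z_i-x_i|\le x_i/2$ for all $i$ and $\|m\|_1\le2\mu(K+L)$. Gaussian tails and $\mathbb Ee^{\|m\|_1/(2\mu)}=2^K$ bound the probability of a bad draw by
$$2Ke^{-L/8}+e^{-L}\le T^{-2}.$$
For a good draw and every $v\ge0$ with $\|v\|_*\le1$,
$$Z+m+v\in\mathcal D,\qquad\|Z+m+v\|_1\ge\|x\|_1/2.\tag{3}$$

### B.2 The Potential

Define the convex function
$$g(z)=\sup_{p\in\Delta_K}\Big[-\sum_iz_i\ell(p,e_i)\Big],\qquad z\in\mathbb R^K.$$
It is 1-Lipschitz in $\ell_1$, and $\mathrm{Reg}_\ell=g(n_T)+\sum_t\ell(p_t,y_t)$.

For $z\in\mathcal D$, set $a_i(z)=-\ell(z/\|z\|_1,e_i)$. Elsewhere, let $a(z)$ be the minimum-norm subgradient of $g$. Then $a$ is measurable and $\|a\|_\infty\le1$. Approximate properness gives
$$g(z+u)\ge g(z)+\langle a(z),u\rangle-\epsilon M\qquad\text{for all }z,u.\tag{4}$$

Put $\hat g(z)=\mathbb Eg(z+m)$ and $\hat a(z)=\mathbb Ea(z+m)$. These also satisfy (4). Shifting $m$ by $u$ changes its law by at most $\|u\|_1/\mu$ in total variation. Hence $\nabla\hat g(z)=\mathbb E\nabla g(z+m)$ is Lipschitz, and almost everywhere
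$$0\le u^\top\nabla^2\hat g\,u\le2\|u\|_1^2/\mu.\tag{5}$$

The *error field* $\xi=\hat a-\nabla\hat g$ has $\|\xi\|_\infty\le2$. Add (4) for $(\hat g,\hat a)$ to the gradient inequality in direction $-u$, and then repeat with $u$ replaced by $-u$. This gives
$$|\langle\xi(z),u\rangle|\le\epsilon M+\hat g(z+u)+\hat g(z-u)-2\hat g(z).\tag{6}$$

Now fix an epoch and define
$$\Phi(v)=\mathbb E\hat g(Z+v),\qquad\Xi(v)=\mathbb E\xi(Z+v),\qquad H(u)=u^\top\nabla^2\Phi(0)u.$$
Apply Lemma A.1 to the function in (5), once with mean $x$ and shift $v$, and once with mean $x+v$ and shift $-v$. For all $u$ and all $\|v\|_*\le\rho$, we obtain
$$\tfrac14H(u)-\|u\|_*^2\le u^\top\nabla^2\Phi(v)u\le4H(u)+4\|u\|_*^2.\tag{7}$$

If $\|u\|_*\le\rho$, then (6) and (7) give $\mathbb E|\langle\xi(Z),u\rangle|\le\epsilon M+4H(u)+4/L$. Also $|\langle\xi,u\rangle|\le2M$. Applying Lemma A.1 to $\langle\xi,u\rangle$, we conclude that for $\|u\|_*,\|v\|_*,\|v'\|_*\le\rho$,
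$$|\langle\Xi(0),u\rangle|\le\alpha+4H(u),\tag{8}$$
$$|\langle\Xi(v)-\Xi(v'),u\rangle|\le10\sqrt L\,\|v-v'\|_*\big(\alpha+4H(u)\big).\tag{9}$$

### B.3 One Epoch

Let $\Psi=\Phi(0)$, and let $\Psi'$ be the same quantity after updating $(x,\Sigma)$. If the last epoch is unfinished, we perform this update in the analysis only. The expected payoff of $a$ during the epoch is
$$U=\frac1L\sum_k\sum_t\langle\nabla\Phi(v_{k,t})+\Xi(v_{k,t}),\,y_t\rangle.$$
In this subsection, sums over $t$ range over the epoch.

**Lemma B.2.** $U\ge\Psi'-\Psi-2\lambda\sum_tH(y_t)-47L^2\alpha$.

*Proof.* Let $\Gamma=\frac1L\sum_k\sum_{I\in\mathcal P_k}H(Y_I)$. By Lemma B.1, $H(Y)\le2\Gamma$, and all points $v_{k,t}$ and $v_{k,t}+\lambda y_t$ have norm at most $\rho$.

**Step 1: The gain from overreacting.** Fix $I\in\mathcal P_k$. Apply Taylor's theorem with the upper bound in (7) to each step from $v_{k,t}$ to $v_{k,t}+\lambda y_t$. Telescoping gives
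$$\sum_{t\in I}\langle\nabla\Phi(v_{k,t}),y_t\rangle\ge\frac{\Phi(\lambda Y_I)-\Phi(0)}\lambda-2\lambda\sum_{t\in I}\big(H(y_t)+\|y_t\|_*^2\big).$$
The lower bound in (7) gives
$$\frac{\Phi(\lambda Y_I)-\Phi(0)}\lambda\ge\langle\nabla\Phi(0),Y_I\rangle+\frac\lambda8H(Y_I)-\frac\lambda2\|Y_I\|_*^2.$$
Sum over blocks and average over levels. By (2), which includes the singleton blocks, the squared-norm terms total at most one. Since $\lambda/8=15$,
$$\frac1L\sum_{k,t}\langle\nabla\Phi(v_{k,t}),y_t\rangle\ge\langle\nabla\Phi(0),Y\rangle+15\Gamma-2\lambda\sum_tH(y_t)-1.\tag{10}$$

**Step 2: The accumulated error.** Fix $k$. For $0\le j\le k$, define
$$S_j=\sum_{J\in\mathcal P_j}\langle\Xi(v_{k,\min J}),Y_J\rangle.$$
Then $S_0=\sum_t\langle\Xi(v_{k,t}),y_t\rangle$ and $S_k=\langle\Xi(0),Y\rangle$. By (8), $|S_k|\le\alpha+8\Gamma$.

For $j\ge1$, a block $J\in\mathcal P_j$ contributes to $S_{j-1}-S_j$ only if it splits into two successive blocks $J',J''\in\mathcal P_{j-1}$. With $v=v_{k,\min J}$, its contribution is
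$$\langle\Xi(v+\lambda Y_{J'})-\Xi(v),\,Y_{J''}\rangle.$$
Put $\omega=\max\{\|Y_{J'}\|_*,\|Y_{J''}\|_*\}$ and $h=1/(40\lambda L^{3/2}\omega)$. Then $\|hY_{J''}\|_*\le\rho$. Applying (9) with $u=hY_{J''}$ bounds the absolute value of the contribution by
$$10\sqrt L\,\lambda\omega\Big(\frac\alpha h+4hH(Y_{J''})\Big)=400\lambda^2L^2\omega^2\alpha+\frac{H(Y_{J''})}L.$$
By (2), the sum of these bounds over all $j$ and $J$ is at most $45L^2\alpha+\Gamma$. Therefore, for every $k$,
$$\Big|\sum_t\langle\Xi(v_{k,t}),y_t\rangle\Big|\le46L^2\alpha+9\Gamma.\tag{11}$$

**Step 3: The cost of updating.** We have $\Psi'=\mathbb E\Phi(V)$ for $V\sim N(Y,Q/L)$. The variable $\|V-Y\|_*^2$ is a nonnegative combination of squared standard normals, with total weight at most $4r^2/L$. By Minkowski's inequality, $\|V-Y\|_*$ has $(L)$-norm at most $2r$. So $\|V\|_*$ has $(L)$-norm at most $5r\le\rho/2$, and
$$\mathbb E\|V\|_*^2\le25r^2,\qquad\mathbb E\big[\|V\|_*\mathbf 1[\|V\|_*>\rho]\big]\le2^{-L}.$$

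Consider the remainder $\Phi(V)-\Phi(0)-\langle\nabla\Phi(0),V\rangle$. By (7), it is at most $2H(V)+2\|V\|_*^2$ when $\|V\|_*\le\rho$. It is always at most $2\|V\|_1\le2M\|V\|_*$. Since $\mathbb EH(V)=H(Y)+\Gamma/L\le3\Gamma$,
$$\Psi'-\Psi\le\langle\nabla\Phi(0),Y\rangle+6\Gamma+1.\tag{12}$$

Combining (10), (11) and (12) cancels the terms in $\Gamma$ and proves the lemma. ∎

### B.4 Completing the Proofs

The initial potential is at most $K(2b+\mu)$. By Jensen's inequality, the final potential is at least $g(n_T)-K(b+\mu)$. By (3), the payoff of $a$ equals $-\ell(p_t,y_t)$ on every good draw. Summing Lemma B.2 over the $O(KL^3)$ epochs gives
$$\mathbb E[\mathrm{Reg}_\ell]\le2\lambda\sum_{t=1}^TH(y_t)+2K\mu+O(KL^5\alpha),\tag{13}$$
where each $H$ belongs to the epoch containing $t$.

*Proof of Theorem 1.* By (5), $H(y_t)\le2/\mu$. Substitute $\mu=\sqrt{T/K}$ in (13). ∎

*Proof of Theorem 4.* Fix $t$, and put $h=r/\|y_t\|_*$ and $u=hy_t$. By (7) and two applications of (4), with $z=Z+m$,
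$$\tfrac14H(u)-r^2\le\Phi(2u)-2\Phi(u)+\Phi(0)\le2\epsilon M+\mathbb E\langle a(z+2u)-a(z),u\rangle.$$
On a good draw, (3) shows that $z$ and $z+2u$ lie in $\mathcal D$ and that their normalizations are within Euclidean distance $6h/\|x\|_1$. The inner product is then at most $6Gh^2/\|x\|_1$. Bad draws contribute at most $2M/T^2\le1$. Hence
$$H(y_t)\le\frac{8\alpha\|y_t\|_*^2}{r^2}+\frac{24G}{\|x\|_1}.$$
By (2), the first term sums to at most $32L\alpha$ per epoch. Since $t\le\|x\|_1+\|Y\|_1\le2\|x\|_1$, the second is at most $48G/t$. Substitute these bounds and $\mu=1$ in (13). ∎

## C Proof of Theorem 2

**Step 1: The outcomes.** Identify the rounds with the first $T$ leaves of an ordered complete $w$-ary tree of depth $d$. A node counts as its own ancestor. Give every node $v$ an independent uniform label $c_v\in[K]$, and write $c_0$ for the root's label.

Independently draw $j_1,\dots,j_T$ uniformly from $[d]$. The class of $y_t$ is the label of the ancestor of $t$ at depth $j_t$. The root's label is never used.

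Let $F_t$ consist of the leaf $t$ and all right siblings of its ancestors. Then:

- $|F_t|\le1+d(w-1)\le dw$;
- no node in $F_t$ is an ancestor of a leaf before $t$;
- every leaf $t'\ge t$ has a non-root ancestor in $F_t$.

Let $A_t=\{c_v:v\in F_t\}$. By the second property, the labels of $F_t$ are independent of $p_t$.

**Step 2: The loss.** Round a forecast $p$ to an integer vector $R$ by setting $R_i=\lfloor Kp_i+U_i\rfloor$, where the $U_i$ are independent and uniform on $[0,1)$. Write $R(A)=\sum_{i\in A}R_i$. Then $\mathbb ER_i=Kp_i$ and $Kp_i\le R_i+1$. With shared $U_i$, the roundings of $p$ and $p'$ differ with probability at most $K\|p-p'\|_1$.

Run the algorithm on the random sequence, choose an independent uniform round $t$, and round $p_t$ to $R$. Let $\pi_c(\cdot\mid R)$ be the conditional distribution of $t$ given the labels $c$ and the vector $R$. Choose it arbitrarily when the condition has probability zero. We do not condition on $j_1,\dots,j_T$.

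Put $s=\min\{1,K\epsilon/(5dw)\}$ and $\phi_c(p)=\min\{1,2(1-p_{c_0})\}$. Define
$$\ell_c(p,e_i)=s\,\phi_c(p)\Pr\big(i\in A_\tau\ \text{and}\ R(A_\tau)\le4dw\big),$$
where $R$ is a rounding of $p$ and $\tau\sim\pi_c(\cdot\mid R)$.

This loss takes values in $[0,1]$ and vanishes at the forecast $e_{c_0}$, so its benchmark is zero. It is $(K+2)$-Lipschitz in $\ell_1$, and hence $2K^{3/2}$-Lipschitz in $\ell_2$. Whenever $R(A_\tau)\le4dw$,
$$K\sum_{i\in A_\tau}p_i\le R(A_\tau)+|A_\tau|\le5dw.$$
Thus $\ell_c(p,p)\le5sdw/K\le\epsilon$. Since $\ell_c\ge0$, it is $\epsilon$-proper.

**Step 3: The regret.** In the experiment of Step 2, draw $\tau\sim\pi_c(\cdot\mid R)$ with fresh randomness. Given $(c,R)$, the rounds $t$ and $\tau$ are independent and identically distributed. We use three facts.

1. By symmetry, $\Pr(\tau\le t)\ge1/2$.
2. Given $t$, the labels of $F_t$ are uniform and independent of $R$, so $\mathbb ER(A_t)\le dw$. The triples $(c,R,\tau)$ and $(c,R,t)$ have the same law. Markov's inequality therefore gives $\Pr(R(A_\tau)>4dw)\le1/4$.
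3. The root label is independent of $p_t$, and at most one coordinate of $p_t$ exceeds $1/2$. Hence $\Pr(\phi_c(p_t)<1)\le1/K\le1/8$.

With probability at least $1/8$, we therefore have $\tau\le t$, $R(A_\tau)\le4dw$ and $\phi_c(p_t)=1$ together. On this event, $t$ has a non-root ancestor in $F_\tau$. The depth $j_t$ is uniform and independent of $(c,t,p_t,R,\tau)$, so it selects that ancestor with conditional probability $1/d$. The class of $y_t$ then lies in $A_\tau$. Consequently,
$$\mathbb E\sum_{t=1}^T\ell_c(p_t,y_t)\ge\frac{sT}{8d}.$$

Fix values of $c$ and $j_1,\dots,j_T$ for which the conditional expectation is at least this large. They determine one loss and one outcome sequence. The benchmark is zero, so the expected regret is at least $sT/(8d)$. ∎
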